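\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Jell}{J_{\mathrm{ell}}}
\newcommand{\Jcc}{J_{\mathrm{cc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Price of Ellipsoidal Coverage for Operating Reserves under Gaussian Forecast Errors}
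\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Chao, Lu, and Jaillet set zonal operating reserves by learning the cheapest ellipsoid that contains the forecast error with probability $\tau$. An operator only needs the reserves themselves to suffice with probability $\tau$. This paper determines how much is lost by insisting on an ellipsoid when its shape is optimal. For Gaussian errors, two-sided margins, and zonal exposures of rank $n$, the worst-case factor is exactly the radius of the ball divided by the half-side of the cube, both of standard Gaussian measure $\tau$ in $\R^n$. The bound holds in all zones simultaneously, for every covariance matrix and every number of zones. It is attained by independent, equally priced zones, it grows like $\sqrt{n/(2\log n)}$, and it is $1.53$ for $n=10$ and $\tau=0.95$. A convex program produces an ellipsoid that meets it. The underlying result is a Gaussian version of Ball's volume ratio theorem that needs no assumption on position: among symmetric convex bodies of given Gaussian measure, the cube minimizes the largest Gaussian measure of an inscribed ellipsoid. The proof rests on a sharp upper bound for Gaussian rectangle probabilities in terms of the eigenvalues of the covariance matrix.
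\end{abstract}

\section{Introduction}
\label{sec:introduction}

System operators hold reserves in each zone to absorb errors in load, wind, and solar forecasts. In robust security-constrained economic dispatch (SCED), the requirement of a zone is the largest deviation that it can experience over an uncertainty set. Shen, Chao, Lu, and Jaillet~\cite{shen} take this set to be an ellipsoid and train its shape to minimize dispatch cost, subject to covering the error with probability $\tau$.

Coverage guarantees that the reserves are adequate with probability $\tau$, but it asks for more, because the reserves also absorb many errors outside the ellipsoid. The excess cost of a given ellipsoid therefore has two sources. One is a poor shape, which training is designed to remove. The other is the requirement that adequacy be certified by an ellipsoid at all, and it remains after perfect training.

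This paper asks how large the second part can be. \emph{By what factor can the best ellipsoid with coverage $\tau$ exceed the cheapest reserves that are adequate with probability $\tau$, and which correlations and prices are the worst?} We answer both questions exactly for Gaussian errors, in every dimension and at every level $\tau$.

\subsection{Literature Review}

Four lines of work bear on the question.

\emph{A) Learned Uncertainty Sets.}
The model comes from Shen et al.~\cite{shen}, who compare learned ellipsoids with other ellipsoids. Yeh et al.~\cite{yeh} also train sets under a coverage requirement, and Hong et al.~\cite{hong} developed the scheme of fitting a shape and then calibrating its size. Wang et al.~\cite{wang} show that the covariance shape is optimal for a single Gaussian linear constraint and that reshaping can help when there are several.

\emph{B) Conservatism of Coverage.}
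It is well known that coverage is only a sufficient condition for a chance constraint~\cite{bental,bertsimas}. Stratigakos et al.~\cite{stratigakos} calibrate sets against operational violations and report savings over coverage calibration in reserve scheduling. For an optimized shape, the general bound that we know of is the factor $\sqrt n$ that follows from John's theorem~\cite{john}.

\emph{C) Extremal Properties of the Cube.}
Let $K\subset\R^n$ be a symmetric convex body in John position, meaning that its largest-volume inscribed ellipsoid is the unit ball. Ball~\cite{ball} proved that $K$ has volume at most $2^n$. Schechtman and Schmuckenschl\"ager~\cite{ss} proved that each dilate $rK$ has Gaussian measure at most that of $[-r,r]^n$. These are the results closest to ours. They do not answer our question, since whitening the errors fixes the position of $K$, and in that position John's ellipsoid can lose the full factor $\sqrt n$ (Remark~\ref{rem:john}). Hoehner and Roysdon~\cite{hr} consider the inscribed ellipsoid of largest measure and study its optimality conditions.

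\emph{D) Gaussian Rectangles and Quadratic Forms.}
\v Sid\'ak's inequality~\cite{sidak} bounds rectangle probabilities from below. The Brascamp--Lieb inequality, in the Gaussian form of Chen et al.~\cite{cdp}, bounds them from above by a product of powers of the marginal probabilities. Our upper bound builds on the heat-flow proofs of that inequality~\cite{cll,bcct,bh}, with exponents that change along the flow. The one-dimensional equation that arises is, after a time change, of the same form as the Parisi equation~\cite{ac}. Our last step optimizes the weights of a Gaussian quadratic form, in the spirit of Sz\'ekely and Bakirov~\cite{sb}, who constrain the mean of the form instead.

\subsection{Contribution and Organization}

\paragraph{Main contribution.}
\begin{itemize}
\item \textbf{Exact price of coverage.} We find the smallest factor by which a reliable reserve vector must be inflated to be certified by an ellipsoid (Theorem~\ref{thm:main}). This gives sharp bounds on the excess cost and the excess reliability of the optimal ellipsoid.

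\item \textbf{Gaussian volume ratio theorem.} We prove a sharp spectral bound for Gaussian rectangles (Theorem~\ref{thm:rect}) and deduce that the cube is the worst body for inscribed ellipsoids (Theorem~\ref{thm:gvr}). An intermediate result, Theorem~\ref{thm:box}, contains the theorems of Ball and of Schechtman and Schmuckenschl\"ager.

\item \textbf{Construction.} One convex program gives an ellipsoid that meets the sharp bound, together with a lower bound on the cost of every reliable dispatch (Proposition~\ref{prop:convex}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:formulation} sets up the model and states the main result. Section~\ref{sec:method} proves it in three steps, with the longer arguments in the appendices. Section~\ref{sec:construction} gives the convex program, Section~\ref{sec:numbers} evaluates the constants, and Section~\ref{sec:discussion} treats upward-only reserves and limitations.

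\section{Coverage and Reliability in the Reserve-Learning Problem}
\label{sec:formulation}

This section defines the two optimal costs to be compared and states the comparison.

\subsection{Ellipsoidal Requirements and Dispatch Cost}

\begin{assumption}[Gaussian Errors]\label{asm:gauss}
The forecast error is $U\sim N(0,\Sigma)$ in $\R^d$ with $\Sigma\succ0$. The net deviation of zone $z\in\{1,\dots,m\}$ is $A_z^\top U$, where the matrix $A$ with rows $A_z^\top\neq0$ has rank $n$.
\end{assumption}

As in~\cite{shen}, a Cholesky factor $L$ and a radius $\rho>0$ define an ellipsoid and its zonal requirements,
\[
\cU_{L,\rho}:=\{u:\|L^{-1}u\|_2\le\rho\},\qquad R_z(L,\rho):=\rho\|L^\top A_z\|_2=\max_{u\in\cU_{L,\rho}}|A_z^\top u|.
\]
Every centered ellipsoid has this form, with or without a trace normalization of $L$. In both SCED models of~\cite{shen}, the ellipsoid enters only through the vector $R(L,\rho)$. We therefore write the optimal dispatch cost as $W(R)$, where $W$ is nondecreasing in each coordinate.

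\begin{definition}[Reliability and Attainability]
The \emph{reliability} of $R\in(0,\infty)^m$ is
\[
\pi(R):=\Prob\big(|A_z^\top U|\le R_z\text{ for all }z\big).
\]
The vector $R$ is \emph{attainable at level $\tau$} if, for every $\epsilon>0$, some $(L,\rho)$ satisfies $\Prob(U\in\cU_{L,\rho})\ge\tau$ and $R(L,\rho)\le(1+\epsilon)R$ coordinatewise.
\end{definition}

Margins are two-sided, as in the transfer constraints of~\cite{shen}. The slack $\epsilon$ is needed because, for $n<d$, good ellipsoids degenerate into cylinders. The optimal values of the learning problem and of the chance-constrained problem are
\[
\Jell(\tau):=\inf\{W(R(L,\rho)):\Prob(U\in\cU_{L,\rho})\ge\tau\},\qquad
\Jcc(\tau):=\inf\{W(R):\pi(R)\ge\tau\}.
\]
Since $\pi(R(L,\rho))\ge\Prob(U\in\cU_{L,\rho})$, we always have $\Jcc\le\Jell$.

\subsection{The Exact Price of Coverage}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$ and $B_2^n$ the unit ball. Let $g,g_1,g_2,\dots$ be independent standard normal variables with density $\varphi$, and put $F(r):=\Prob(|g|\le r)$. Define a ball radius, a cube half-side, and their ratio by
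\[
\gamma_n\big(\rho_n(\tau)B_2^n\big)=\tau,\qquad F\big(r_n(\tau)\big)^n=\tau,\qquad \kappa_n(\tau):=\frac{\rho_n(\tau)}{r_n(\tau)}.
\]
For fixed $\tau$ we have $\rho_n^2\sim n$ and $r_n^2\sim2\log n$, so $\kappa_n\sim\sqrt{n/(2\log n)}$.

\begin{theorem}[Price of Coverage]\label{thm:main}
Under Assumption~\ref{asm:gauss}, let $0<\tau\le p<1$. Then
\[
\boxed{\ \pi(R)\ge p\quad\Longrightarrow\quad \frac{\rho_n(\tau)}{r_n(p)}\,R\ \text{ is attainable at level }\tau.\ }
\]
For every $n$, $\tau$, and $p$ the factor is the smallest possible. Indeed, if $A=\Sigma=I_n$, the constant vector with entries $r_n(p)$ has reliability $p$, while every $R$ attainable at level $\tau$ has $\sum_zR_z\ge n\rho_n(\tau)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:assembly}.
\end{proof}

\begin{corollary}[Excess Cost and Excess Reliability]\label{cor:cost}
Under Assumption~\ref{asm:gauss}, let $\tau\in(0,1)$.

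\emph{(a) Cost.} If $W\ge0$ is positively homogeneous, for example $W(R)=\sum_z\mu_zR_z$ with prices $\mu_z\ge0$, then
\[
\Jcc(\tau)\le\Jell(\tau)\le\kappa_n(\tau)\,\Jcc(\tau).
\]

\emph{(b) Reliability.} If $R$ is attainable at level $\tau$ and no multiple $\theta R$ with $0<\theta<1$ is, then
\[
\tau\le\pi(R)\le F(\rho_n(\tau))^n.
\]

Both upper bounds are attained when $A=\Sigma=I_n$, with equal prices in (a) and $R_z=\rho_n(\tau)$ in (b).
\end{corollary}

\begin{proof}
Part~(a) is Theorem~\ref{thm:main} with $p=\tau$. In~(b), attainability gives $\pi((1+\epsilon)R)\ge\tau$ for all $\epsilon>0$, so $p:=\pi(R)\in[\tau,1)$. The theorem and the minimality of $R$ force $r_n(p)\le\rho_n(\tau)$, which is the upper bound. The equality cases follow from the last sentence of the theorem.
\end{proof}

\section{Sharp Comparison of Ellipsoids and Boxes}
\label{sec:method}

The proof has three steps. First, we bound a Gaussian rectangle probability using the covariance eigenvalues. Second, we use duality to inscribe in any symmetric convex body an ellipsoid whose bounding box has at least the measure of the body. Third, we show that an ellipsoid compares worst with its bounding box when its axes are equal.

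\subsection{A Spectral Bound for Gaussian Rectangles}

Define
\begin{equation}\label{eq:H}
h(s):=\log F(\sqrt s)\quad(s>0),\qquad H(\lambda):=\inf_{s>0}\{\lambda s-h(s)\}\quad(\lambda\ge0).
\end{equation}
Note that $H(0)=0$. Scalar functions act on symmetric matrices through their eigenvalues.

\begin{theorem}[Rectangle Bound]\label{thm:rect}
Let $X\sim N(0,C)$ in $\R^m$ with $C\succeq0$, and let $t\in(0,\infty)^m$. Then
\begin{equation}\label{eq:rect}
\log\Prob\big(|X_z|\le t_z\text{ for all }z\big)\le\|t\|_2^2-\tr H(C).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rect}. The proof writes $C$ as an integral of its nested spectral projections and constructs a product supersolution of the corresponding heat equation.
\end{proof}

\begin{remark}[Principal Axes Are Optimal]
Theorem~\ref{thm:rect} says that among centered rectangular boxes of a given diameter, in any orientation, the $N(0,C)$-probability is largest for a box aligned with the eigenvectors of $C$. To see this, let $C$ have eigenvalues $\lambda_i>0$. By Lemma~\ref{lem:basic} we can choose $\theta>0$ so that $s_i:=(h')^{-1}(\theta\lambda_i)$ satisfy $\sum_i\lambda_is_i=\|t\|_2^2$. Applied to $(\theta C,\sqrt\theta\,t)$, the right side of~\eqref{eq:rect} is $\sum_ih(s_i)$. This is the log-probability of the aligned box with half-sides $\sqrt{\lambda_is_i}$. In particular, the bound is sharp for every positive spectrum.
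\end{remark}

\subsection{An Inscribed Ellipsoid with a Large Bounding Box}

\begin{theorem}[Bounding-Box Comparison]\label{thm:box}
Every origin-symmetric convex body $K\subset\R^n$ contains a centered ellipsoid whose semi-axes $l_1,\dots,l_n$ satisfy
\[
\prod_{i=1}^nF(l_i)\ge\gamma_n(K).
\]
\end{theorem}

\begin{proof}
First let $K=\{x:|w_z^\top x|\le R_z,\ z=1,\dots,m\}$ be a polytope. Maximize $\tr h(S)$ over $S\succ0$ subject to $w_z^\top Sw_z\le R_z^2$ for all $z$. The constraints say that $S^{1/2}B_2^n\subseteq K$. The feasible set is bounded, $h<0$, and $h(0+)=-\infty$, so a maximizer $S\succ0$ exists. As the constraints are linear, there are multipliers $\nu_z\ge0$ with
\[
h'(S)=\sum_z\nu_zw_zw_z^\top,\qquad \nu_zR_z^2=\nu_zw_z^\top Sw_z.
\]
Let $G\sim\gamma_n$. For the indices with $\nu_z>0$, put $X_z:=\sqrt{\nu_z}\,w_z^\top G$ and $t_z:=\sqrt{\nu_z}R_z$. The covariance of $X$ has the same nonzero eigenvalues as $h'(S)$, and $\|t\|_2^2=\tr(Sh'(S))$. Since $h$ is concave (Lemma~\ref{lem:basic}), $H(h'(s))=sh'(s)-h(s)$. Theorem~\ref{thm:rect} therefore gives
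\[
\log\gamma_n(K)\le\tr\big(Sh'(S)\big)-\tr H\big(h'(S)\big)=\tr h(S)=\sum_i\log F(l_i).
\]

A general $K$ is the intersection of a decreasing sequence of symmetric polytopes. The semi-axes of the corresponding ellipsoids are bounded above, and they are at least $F^{-1}(\gamma_n(K))$. A subsequence of these ellipsoids converges to one with the required properties.
\end{proof}

\begin{remark}[Relation to John Position]\label{rem:john}
If $K$ is in John position, every ellipsoid in $rK$ has $\prod_il_i\le r^n$. The function $u\mapsto\log F(e^u)$ is increasing and concave by Lemma~\ref{lem:basic}(a), so Theorem~\ref{thm:box} gives $\gamma_n(rK)\le F(r)^n$. This is the theorem of~\cite{ss}, and $r\to0$ gives that of~\cite{ball}. In other positions John's ellipsoid is the wrong choice. For $K=\{x:|x_1|+\sum_{i\ge2}|x_i|/M\le1\}$ its semi-axes are $1/\sqrt n$ and $M/\sqrt n$. As $M\to\infty$, the dilation that it needs to reach the measure of $K$ tends to $\sqrt n$.
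\end{remark}

\subsection{Equal Axes Are the Worst Case}

\begin{proposition}[Equal Axes]\label{prop:axes}
Let $0<\tau\le p<1$ and $\kappa:=\rho_n(\tau)/r_n(p)$. If $l\in(0,\infty]^n$ and $\prod_iF(l_i)\ge p$, then
\[
\Prob\Big(\sum_{i=1}^ng_i^2/l_i^2\le\kappa^2\Big)\ge\tau.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:axes}. At a minimizing counterexample, all finite $l_i^2$ would solve one scalar equation, and convexity shows that this equation has at most one root.
\end{proof}

Taking $p=\tau$, $l_n=\infty$, and $l_i=r_{n-1}(\tau)$ for $i<n$ shows that $\kappa_n(\tau)$ is nondecreasing in $n$.

\subsection{The Gaussian Volume Ratio Theorem and the Main Proof}
\label{sec:assembly}

\begin{theorem}[Gaussian Volume Ratio]\label{thm:gvr}
Let $K\subset\R^n$ be an origin-symmetric convex body with $\gamma_n(K)\ge\gamma_n([-r,r]^n)$, where $r>0$. There is a centered ellipsoid $E\subseteq K$ such that
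\[
\gamma_n(\kappa E)\ge\gamma_n(\kappa rB_2^n)
\]
for every $\kappa>0$ with $\gamma_n(\kappa rB_2^n)\le\gamma_n([-r,r]^n)$. In particular, $\gamma_n(E)\ge\gamma_n(rB_2^n)$.
\end{theorem}

\begin{proof}
Take $E$ from Theorem~\ref{thm:box}. By rotation invariance, $\gamma_n(\kappa E)=\Prob(\sum_ig_i^2/l_i^2\le\kappa^2)$. Apply Proposition~\ref{prop:axes} with $p=F(r)^n$ and $\tau=\gamma_n(\kappa rB_2^n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $U=\Sigma^{1/2}G$ with $G\sim\gamma_d$, and set $w_z:=\Sigma^{1/2}A_z$. Split $\R^d=\R^n\times\R^{d-n}$ orthogonally so that the $w_z$ span the first factor. Then $\pi(R)=\gamma_n(K_R)$ for the bounded polytope
\[
K_R:=\{x\in\R^n:|w_z^\top x|\le R_z\text{ for all }z\}.
\]
Let $\kappa:=\rho_n(\tau)/r_n(p)$. Theorem~\ref{thm:gvr} with $r=r_n(p)$ gives $T\succ0$ with $\|Tw_z\|_2\le R_z$ for all $z$ and $\gamma_n(\kappa TB_2^n)\ge\tau$. Consider the ellipsoid
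\begin{equation}\label{eq:lift}
\Big\{(x,y)\in\R^n\times\R^{d-n}:\ \frac{\|T^{-1}x\|_2^2}{(1+\epsilon)^2\kappa^2}+\frac{\|y\|_2^2}{M^2}\le1\Big\}.
\end{equation}
As $M\to\infty$, its measure tends to $\gamma_n((1+\epsilon)\kappa TB_2^n)>\tau$. Its image under $\Sigma^{1/2}$ has requirements $(1+\epsilon)\kappa\|Tw_z\|_2\le(1+\epsilon)\kappa R_z$. Hence $\kappa R$ is attainable.

For sharpness, let $A=\Sigma=I_n$ and suppose that $\gamma_n(S^{1/2}B_2^n)\ge\tau$. A centered ball has the least volume among sets of given Gaussian measure, so $\sqrt{\det S}\ge\rho_n(\tau)^n$. The requirements of this ellipsoid are $\sqrt{S_{zz}}$. The AM--GM and Hadamard inequalities give $\sum_z\sqrt{S_{zz}}\ge n(\det S)^{1/(2n)}\ge n\rho_n(\tau)$.
\end{proof}

The last paragraph also shows that no centered ellipsoid in $[-r,r]^n$ has larger measure than $rB_2^n$. Thus the cube is extremal in Theorem~\ref{thm:gvr}.

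\section{Construction Procedure}
\label{sec:construction}

The guarantee of Corollary~\ref{cor:cost}(a) can be met without solving the learning problem. With $w_z\in\R^n$ as above, consider
\begin{equation}\label{eq:convex}
\underline J(\tau):=\inf_{T\succ0}\Big\{W\big(\|Tw_1\|_2,\dots,\|Tw_m\|_2\big):\ \tr\log F(T)\ge\log\tau\Big\}.
\end{equation}
The SCED cost $W$ is convex, being the value of a linear program as a function of its right-hand side. Since $\log F$ is concave, so is $T\mapsto\tr\log F(T)$. Hence~\eqref{eq:convex} is a convex program, and it involves no multivariate integral.

\begin{proposition}[Convex Certificate]\label{prop:convex}
Under Assumption~\ref{asm:gauss}, $\underline J(\tau)\le\Jcc(\tau)$. For every $T$ feasible in~\eqref{eq:convex}, the vector with entries $\kappa_n(\tau)\|Tw_z\|_2$ is attainable at level $\tau$. If $W\ge0$ is positively homogeneous, then
\[
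\underline J(\tau)\le\Jcc(\tau)\le\Jell(\tau)\le\kappa_n(\tau)\,\underline J(\tau).
\]
\end{proposition}

\begin{proof}
If $\pi(R)\ge\tau$, Theorem~\ref{thm:box} applied to $K_R$ gives a feasible $T$ with $\|Tw_z\|_2\le R_z$ for all $z$. This proves the first claim. For feasible $T$, Proposition~\ref{prop:axes} gives $\gamma_n(\kappa_n(\tau)TB_2^n)\ge\tau$, and~\eqref{eq:lift} proves the second. The chain of inequalities follows from these two claims.
\end{proof}

\section{The Constants at the Scale of the IEEE~118-Bus Study}
\label{sec:numbers}

We compare $\kappa_n$ with the worst case of the covariance ellipsoid. To favor that baseline, give it the true covariance and let it ignore the $d-n$ directions that no zone sees. Its requirements are then $\rho_n(\tau)\|w_z\|_2$. Every $R$ with $\pi(R)\ge\tau$ has $R_z\ge r_1(\tau)\|w_z\|_2$, so the baseline loses a factor of at most $\rho_n(\tau)/r_1(\tau)$. It loses exactly this factor when $A=\Sigma=I_n$ and $W(R)=R_1$.

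\begin{table}[ht]
\caption{Worst-Case Reserve Inflation at $\tau=0.95$}
\label{tab:constants}
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Shape} & $n=2$ & $n=5$ & $n=10$ & $n=15$ & $n=100$\\
\midrule
John ellipsoid of $K_R$: $\sqrt n$ & 1.41 & 2.24 & 3.16 & 3.87 & 10.00\\
Covariance: $\rho_n/r_1$ & 1.25 & 1.70 & 2.18 & 2.55 & 5.69\\
Optimal: $\kappa_n$ & 1.09 & 1.30 & 1.53 & 1.71 & 3.21\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:constants} evaluates the three formulas. The study in~\cite{shen} has ten zones, so $n\le10$. In any Gaussian model of that size with linear reserve prices, the optimal $95\%$ ellipsoid costs at most $53\%$ more in reserves than the cheapest $95\%$-reliable requirement. Theorem~\ref{thm:main} can also be read with the factor set to one. For $n=10$, every $95\%$-reliable requirement is attainable at coverage level $\gamma_{10}(r_{10}(0.95)B_2^{10})\approx0.355$, and no higher level works for all instances.

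\section{Discussion}
\label{sec:discussion}

\subsection{Practical Implications}

Optimizing the shape improves the worst case of the covariance ellipsoid by exactly $r_n(\tau)/r_1(\tau)$, which is of order $\sqrt{\log n}$. The loss that remains is of order $\sqrt{n/\log n}$. With many weakly correlated zones, the coverage requirement therefore matters more than the shape. This agrees with the numerical finding of~\cite{stratigakos} that the calibration criterion has the larger effect on performance.

\subsection{Limitations and Extensions}

\textbf{Upward-Only Reserves.} If only shortfalls count, reliability becomes $\pi^+(R):=\Prob(A_z^\top U\le R_z\text{ for all }z)$. By symmetry and a union bound, $\pi(R)\ge2\pi^+(R)-1$. Let $\kappa_n^+(\tau)$ be the least $\kappa$ such that, in every instance of rank $n$, $\pi^+(R)\ge\tau$ implies that $\kappa R$ is attainable at level $\tau$. We do not determine $\kappa_n^+$ exactly, but its leading term is the same.

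\begin{proposition}[Upward-Only Reserves]\label{prop:up}
For fixed $\tau\in(1/2,1)$, $\kappa_n^+(\tau)\sim\sqrt{n/(2\log n)}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:axes}.
\end{proof}

\textbf{Capacity Limits.} Theorem~\ref{thm:main} bounds requirements, so it applies to every dispatch model. The cost ratio needs homogeneity. With binding capacities, $W(\kappa R)$ can be infinite while $W(R)$ is finite.

\textbf{Distributional Scope.} The results concern a known Gaussian law and do not include estimation error. Some assumption on the law is necessary. Let $A=I_n$, let $U$ be uniform on $\{-1,1\}^n$, and let $\tau>1-2^{-n}$. An ellipsoid $S^{1/2}B_2^n$ with coverage $\tau$ contains every vertex, so $\sum_z1/S_{zz}\le\tr S^{-1}\le1$, and the factor $\sqrt n$ is needed. We leave open the exact constants for Student and for general log-concave errors.

\section{Conclusion}

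For Gaussian errors and two-sided margins, certifying reserves by an optimally shaped ellipsoid inflates them by a factor of at most $\kappa_n(\tau)$. No correlation structure, price vector, or number of zones is worse than $n$ independent, equally priced zones, and a convex program meets the bound. The reason is geometric: among symmetric convex bodies of given Gaussian measure, the cube leaves the least measure for an inscribed ellipsoid.

\appendix

\section{Supporting Lemmas on Truncated Normal Laws}
\label{app:lemmas}

For an interval $I$ with nonempty interior, let $Z_I:=\Prob(g\in I)$, and let $M_I$ and $v_I$ be the mean and variance of $g$ given $g\in I$. Put
\[
D_I:=-\log Z_I-\tfrac12M_I^2,\qquad v(r):=v_{[-r,r]},\qquad b(r):=\frac{rF'(r)}{F(r)}.
\]
We use the following identities for $a\ge0$. The first is integration by parts, and in the second the integrand is constant.
\begin{equation}\label{eq:ident}
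aF'(a)=\int_{-a}^a(1-y^2)\varphi(y)\,dy,\qquad aF'(a)=\int_{-a}^ae^{-(a^2-y^2)/2}\varphi(y)\,dy.
\end{equation}

\begin{lemma}[Symmetric Truncations]\label{lem:basic}
\emph{(a)} We have $b(r)=1-v(r)$ and
\begin{equation}\label{eq:b}
\frac1{b(r)}=\int_0^1e^{r^2(1-y^2)/2}\,dy.
\end{equation}
Hence $b$ decreases from $b(0):=1$ to $0$.

\emph{(b)} The function $r^2-v(r)$ is positive and strictly increasing on $(0,\infty)$.

\emph{(c)} The derivative $h'$ decreases strictly from $\infty$ to $0$. For $\lambda>0$ define $r_\lambda>0$ by $h'(r_\lambda^2)=\lambda$. Then $H$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with
\begin{equation}\label{eq:Hformulas}
H(\lambda)=\frac{1-v(r_\lambda)}2-\log F(r_\lambda),\qquad H'(\lambda)=\frac{1-v(r_\lambda)}{2\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Use~\eqref{eq:ident}, together with $F(r)=2r\int_0^1\varphi(ry)\,dy$ and $F'=2\varphi$.

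(b) The ratio $v(r)/r^2$ is the mean of $y^2$ under the density proportional to $e^{-r^2y^2/2}$ on $[0,1]$. It is less than $1$, and its derivative in $r$ is $-r\Var(y^2)<0$. So both factors of $r^2(1-v(r)/r^2)$ are positive and strictly increasing.

(c) We have $h'(s)=b(\sqrt s)/(2s)$, so $h''<0$ and $h'$ has the stated limits. The infimum in~\eqref{eq:H} is attained at $s=r_\lambda^2$, and $H'(\lambda)=r_\lambda^2$. Since $2\lambda r_\lambda^2=b(r_\lambda)$, we get~\eqref{eq:Hformulas}. Finally, $0\le H(\lambda)\le\lambda s-h(s)$ for all $s$, and $h(\infty)=0$, so $H(0+)=0$.
\end{proof}

\begin{lemma}[Interval Inequality]\label{lem:interval}
Let $r>0$ and $\omega:=1/(r^2-v(r))$. For every interval $I$ with nonempty interior,
\[
D_I+\omega v_I\ge-\log F(r)+\omega v(r).
\]
\end{lemma}

\begin{proof}
We show that $f(\alpha,\beta):=D_I+\omega v_I$, where $I$ has endpoints $-\infty\le\alpha<\beta\le\infty$, is minimized at $(-r,r)$.

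\textbf{Step 1 (A minimizer exists).}
The law of $g$ given $g\in I$ has differential entropy $\log Z_I+\frac12\log(2\pi)+\frac12(v_I+M_I^2)$. This is at most the entropy $\frac12\log(2\pi ev_I)$ of a normal law with the same variance. Hence
\[
D_I\ge\tfrac12(v_I-1-\log v_I)\ge0.
\]
Take a minimizing sequence whose endpoints converge in $[-\infty,\infty]$. If the two limits coincide, then $v_I\to0$. This is clear for a finite limit. If $\alpha\to\infty$, the conditional density of $g-\alpha$ on $[0,\infty)$ is a nonincreasing function times the exponential density with rate $\alpha$, so $v_I\le\E[(g-\alpha)^2\mid g\in I]\le2/\alpha^2$. The case $\beta\to-\infty$ is symmetric. But $v_I\to0$ forces $D_I\to\infty$. The limits therefore differ, and by dominated convergence they define a minimizer.

\textbf{Step 2 (First-order conditions).}
At a finite right endpoint, the $\beta$-derivatives of $\log Z_I$, $M_I$, and $v_I$ are $\varphi(\beta)/Z_I$ times $1$, $\beta-M_I$, and $(\beta-M_I)^2-v_I$, respectively. The left endpoint is analogous. With
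\[
q(y):=\omega\big((y-M_I)^2-v_I\big)-M_I(y-M_I)-1,
\]
we obtain $\partial_\beta f=\varphi(\beta)q(\beta)/Z_I$ and $\partial_\alpha f=-\varphi(\alpha)q(\alpha)/Z_I$. For fixed $\alpha\in[-\infty,\infty)$, the quantities $M_I$ and $v_I$ converge as $\beta\to\infty$, so $\partial_\beta f>0$ for large $\beta$. Thus a minimizer has $\beta<\infty$, and likewise $\alpha>-\infty$. It satisfies $q(\alpha)=q(\beta)=0$. Writing it as $I=[c-\ell,c+\ell]$, we get
\[
q(y)=\omega\big((y-c)^2-\ell^2\big).
\]

\textbf{Step 3 (The minimizer is symmetric).}
Let $Y$ have the law of $g$ given $g\in I$. The definition of $q$ gives $\E q(Y)=-1$ and $\E q'(Y)=-M_I$. Since $q$ vanishes at both endpoints, integration by parts gives $\E[Yq(Y)]=\E q'(Y)$. Hence $\Cov(Y,q(Y))=0$, which means that $\Cov(Y_0,Y_0^2)=0$ for $Y_0:=Y-c$.

The density of $Y_0$ is proportional to $e^{-cy}\varphi(y)$ on $[-\ell,\ell]$, so $\E\big[Y_0\,\big|\,|Y_0|\big]=-|Y_0|\tanh(c|Y_0|)$. If $c\ne0$, this is strictly monotone in $|Y_0|$, and its covariance with $Y_0^2$ is nonzero. Therefore $c=0$. Now $\E q(Y)=-1$ reads $\omega(\ell^2-v(\ell))=1$, and Lemma~\ref{lem:basic}(b) gives $\ell=r$.
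\end{proof}

\section{Proof of the Rectangle Bound}
\label{app:rect}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Since every $t_z$ is positive, the boundary of the rectangle is a null set for $N(0,C)$. As $H$ is continuous, we may approximate $C$ by $C+\epsilon I_m$ and assume $C\succ0$. Let $\lambda_-$ and $\lambda_+$ be its smallest and largest eigenvalues. Derivatives in $\lambda$ below are taken away from the eigenvalues.

\textbf{Step 1 (Spectral projections and exponents).}
Let $\Pi_\lambda$ be the orthogonal projection onto the span of the eigenvectors of $C$ with eigenvalue greater than $\lambda$. The functions $c_z(\lambda):=(\Pi_\lambda)_{zz}\in[0,1]$ are nonincreasing, and they equal $1$ for $\lambda<\lambda_-$. Moreover,
\begin{equation}\label{eq:layer}
\sum_z\int_0^{\lambda_+}c_z(s)H'(s)\,ds=\int_0^{\lambda_+}(\tr\Pi_s)H'(s)\,ds=\tr H(C).
\end{equation}
Put $\omega_\lambda:=1/(r_\lambda^2-v(r_\lambda))>0$. Let $k_z$ be the continuous solution on $[\lambda_-,\lambda_+]$ of the linear equation
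\begin{equation}\label{eq:k}
k_z'(\lambda)=-\frac{k_z(\lambda)-c_z(\lambda)}{\lambda(1+2\omega_\lambda)},\qquad k_z(\lambda_-)=1.
\end{equation}
By variation of constants, $k_z(\lambda)$ is a weighted average of the number $1$, which has positive weight, and the values $c_z(s)$ for $s\le\lambda$. Since $c_z$ is nonincreasing, $k_z>0$ and $k_z\ge c_z$.

\textbf{Step 2 (A supersolution in one dimension).}
For $\lambda\in[\lambda_-,\lambda_+]$ and $x\in\R$, define
\[
\Psi_z(\lambda,x):=k_z(\lambda)\big(\log Z_I+H(\lambda)\big)-\int_0^\lambda c_z(s)H'(s)\,ds,\qquad
I:=\frac{[-t_z-x,\ t_z-x]}{\sqrt{\lambda k_z(\lambda)}}.
\]
We claim that
\begin{equation}\label{eq:super}
\partial_\lambda\Psi_z\ge\tfrac12\big(c_z\,\partial_x^2\Psi_z+(\partial_x\Psi_z)^2\big).
\end{equation}
Drop the index $z$. With $\sigma:=\lambda k$, we have $\log Z_I=u(\sigma,x):=\log\Prob(|x+\sqrt\sigma g|\le t)$. Differentiating the Gaussian kernel gives
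\[
\partial_xu=\frac{M_I}{\sqrt\sigma},\qquad \partial_x^2u=\frac{v_I-1}\sigma,\qquad \partial_\sigma u=\frac{v_I-1+M_I^2}{2\sigma}.
\]
Hence $(\partial_x\Psi)^2=kM_I^2/\lambda$ and $\partial_x^2\Psi=(v_I-1)/\lambda$, while
\[
\partial_\lambda\Psi=k'(\log Z_I+H)+(k+\lambda k')\frac{v_I-1+M_I^2}{2\lambda}+(k-c)H'.
\]
Write $\Delta D:=D_I+\log F(r_\lambda)$ and $\Delta v:=v_I-v(r_\lambda)$. Using~\eqref{eq:Hformulas} and then~\eqref{eq:k},
\begin{align*}
\partial_\lambda\Psi-\tfrac12\big(c\,\partial_x^2\Psi+(\partial_x\Psi)^2\big)
&=k'\Big(-D_I+\frac{v_I-1}2+H\Big)+(k-c)\Big(\frac{v_I-1}{2\lambda}+H'\Big)\\
&=k'\Big(-\Delta D+\frac{\Delta v}2\Big)+\frac{k-c}{2\lambda}\,\Delta v\\
&=\frac{k-c}{\lambda(1+2\omega_\lambda)}\big(\Delta D+\omega_\lambda\Delta v\big).
\end{align*}
The first factor is nonnegative by Step~1, and the second by Lemma~\ref{lem:interval} with $r=r_\lambda$. This proves~\eqref{eq:super}.

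\textbf{Step 3 (Monotonicity along the flow).}
Let $\cG(\lambda,x):=\exp\sum_z\Psi_z(\lambda,x_z)$ for $x\in\R^m$, and let $\xi:=\nabla_x\log\cG$. Since $\Pi_\lambda\preceq I_m$, inequality~\eqref{eq:super} gives
\begin{equation}\label{eq:supermulti}
\frac{\tr(\Pi_\lambda\nabla_x^2\cG)}{2\cG}=\frac12\Big(\sum_zc_z\,\partial_x^2\Psi_z+\xi^\top\Pi_\lambda\xi\Big)\le\sum_z\partial_\lambda\Psi_z=\frac{\partial_\lambda\cG}{\cG}.
\end{equation}
Let $Y_\lambda\sim N(0,(C-\lambda I_m)_+)$, where $(\cdot)_+$ is the positive part. Between consecutive eigenvalues, $Y_\lambda$ is a nondegenerate Gaussian vector on the fixed range of $\Pi_\lambda$, and its covariance has derivative $-\Pi_\lambda$. The heat equation on this subspace and~\eqref{eq:supermulti} give
\[
\frac d{d\lambda}\E\,\cG(\lambda,Y_\lambda)=\E\Big[\Big(\partial_\lambda\cG-\tfrac12\tr(\Pi_\lambda\nabla_x^2\cG)\Big)(\lambda,Y_\lambda)\Big]\ge0.
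\]
To justify the differentiation, note that $\lambda k_z$ is bounded above and away from zero. Thus $v_I=O(1)$, $M_I=O(1+|x_z|)$, and $0\le-\log Z_I=O(1+x_z^2)$, uniformly in $\lambda$. So $\cG$ is bounded and the derivatives used have at most quadratic growth. Since $\cG$ is also continuous, $\E\,\cG(\lambda,Y_\lambda)$ is continuous at the eigenvalues. It is therefore nondecreasing on $[\lambda_-,\lambda_+]$.

\textbf{Step 4 (The two endpoints).}
At $\lambda_-$ we have $\cG(\lambda_-,x)=\prod_z\Prob(|x_z+\sqrt{\lambda_-}\,g|\le t_z)$, and $Y_{\lambda_-}$ has covariance $C-\lambda_-I_m$. Hence $\E\,\cG(\lambda_-,Y_{\lambda_-})$ is the probability in~\eqref{eq:rect}. At $\lambda_+$ we have $Y_{\lambda_+}=0$. With $k_z=k_z(\lambda_+)$, the definition~\eqref{eq:H} of $H$ gives
\[
k_z\Big[h\Big(\frac{t_z^2}{\lambda_+k_z}\Big)+H(\lambda_+)\Big]\le t_z^2.
\]
Summing over $z$ and using~\eqref{eq:layer}, we get $\log\cG(\lambda_+,0)\le\|t\|_2^2-\tr H(C)$. Step~3 now gives~\eqref{eq:rect}.
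\end{proof}

\section{Proofs of the Results on Quadratic Forms}
\label{app:axes}

\begin{proof}[Proof of Proposition~\ref{prop:axes}]
Write $Q:=\sum_ig_i^2/l_i^2$ and $N(l):=\Prob(Q\le\kappa^2)>0$. Since $N$ is nondecreasing in each $l_i$, it suffices to consider
\[
\cM:=\Big\{l\in(0,\infty]^n:\prod_iF(l_i)=p\Big\}.
\]
This is a compact subset of $[F^{-1}(p),\infty]^n$. Each of its points has a finite coordinate, so $Q$ has no atom and $N$ is continuous on $\cM$. Let $l$ minimize $N$ on $\cM$, and suppose that $N(l)<\tau$. Define the events $\cE:=\{Q\le\kappa^2\}$ and $\cB:=\{|g_i|\le l_i\text{ for all }i\}$. Then $\Prob(\cE)<\tau\le p=\Prob(\cB)$.

\textbf{Step 1 (First-order conditions).}
For finite $l_i$ we have $N=\E F(a)$, where $a:=l_i(\kappa^2-\sum_{j\ne i}g_j^2/l_j^2)_+^{1/2}$. Thus $l_i\partial_iN=\E[aF'(a)]$. On $\cE$ we have $a^2-g_i^2=l_i^2(\kappa^2-Q)$, so~\eqref{eq:ident} gives
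\begin{equation}\label{eq:dN}
l_i\,\partial_i\log N=\E[1-g_i^2\mid\cE]=\E\big[e^{-l_i^2(\kappa^2-Q)/2}\,\big|\,\cE\big].
\end{equation}
Lagrange's rule in the finite coordinates gives a number $\eta$ such that
\begin{equation}\label{eq:lagrange}
l_i\,\partial_i\log N=\eta\,b(l_i)=\eta\,\E[1-g_i^2\mid\cB]\qquad\text{whenever }l_i<\infty.
\end{equation}

\textbf{Step 2 (The multiplier exceeds one).}
Multiply~\eqref{eq:lagrange} by $l_i^{-2}$, sum over the finite coordinates, and use the first expression in~\eqref{eq:dN}. The result is
\[
\E Q-\E[Q\mid\cE]=\eta\big(\E Q-\E[Q\mid\cB]\big).
\]
The bracket on the right equals $\sum_{l_i<\infty}b(l_i)/l_i^2>0$. Furthermore,
\[
\E[\kappa^2-Q\mid\cB]\le\frac{\E(\kappa^2-Q)_+}{\Prob(\cB)}<\frac{\E(\kappa^2-Q)_+}{\Prob(\cE)}=\E[\kappa^2-Q\mid\cE].
\]
Hence $\E[Q\mid\cE]<\E[Q\mid\cB]$, and so $\eta>1$.

\textbf{Step 3 (The finite axes are equal).}
With $Q$ and $\cE$ fixed, define for $s\ge0$
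\[
\psi(s):=\frac{\E[e^{-s(\kappa^2-Q)/2}\mid\cE]}{b(\sqrt s)}=\int_0^1\E\big[e^{s(1-y^2-\kappa^2+Q)/2}\,\big|\,\cE\big]\,dy,
\]
where the second form uses~\eqref{eq:b}. As an average of exponentials, $\psi$ is convex. Since $\psi(0)=1<\eta$, it takes the value $\eta$ at most once on $(0,\infty)$. By~\eqref{eq:dN} and~\eqref{eq:lagrange}, $\psi(l_i^2)=\eta$ for every finite $l_i$. These $l_i$ are therefore equal.

\textbf{Step 4 (No axis is infinite).}
Suppose that $l_j=\infty$, and replace it by a large number $M$. This lowers $N$ by at least
\[
\Prob(|g_j|\ge1)\,\Prob(\kappa^2-M^{-2}<Q\le\kappa^2)\ge c_0M^{-2}
\]
for some $c_0>0$, because $Q$ is a multiple of a chi-square variable by Step~3. To return to $\cM$, increase one of the originally finite coordinates, say $l_i$, by $O(1-F(M))=O(e^{-M^2/2})$. Since $l_i\partial_iN\le1$ by~\eqref{eq:dN}, this raises $N$ by $O(e^{-M^2/2})$. For large $M$ the net change is negative, contradicting minimality.

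Thus $l_i=r_n(p)$ for all $i$. But then $N(l)=\gamma_n(\rho_n(\tau)B_2^n)=\tau$, contradicting $N(l)<\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Since $\pi^+\ge\pi$, the sharpness statement of Theorem~\ref{thm:main} gives $\kappa_n^+\ge\kappa_n$.

For the upper bound, let $\pi^+(R)\ge\tau$, so that $\pi(R)\ge p:=2\tau-1>0$. Theorem~\ref{thm:box} gives an ellipsoid $TB_2^n\subseteq K_R$ with $\prod_iF(l_i)\ge p$. In particular, every $l_i$ is at least $F^{-1}(p)$. Fix $\delta\in(0,1)$ and put $a^2:=2(1-\delta)\log n$. The number $k$ of semi-axes below $a$ satisfies $F(a)^k\ge p$, so
\[
k\le\frac{\log(1/p)}{1-F(a)}=O\big(n^{1-\delta}\sqrt{\log n}\big).
\]
Hence $Q:=\sum_ig_i^2/l_i^2$ has $\E Q\le n/a^2+O(k)$ and $\Var Q=O(n)$, with constants depending only on $\tau$ and $\delta$. By Chebyshev's inequality, its $\tau$-quantile $\kappa^2$ is at most $(1+o(1))n/a^2$, uniformly over instances. Since $\gamma_n(\kappa TB_2^n)\ge\tau$, the construction~\eqref{eq:lift} shows that $\kappa R$ is attainable at level $\tau$. Let $n\to\infty$ and then $\delta\to0$.
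\end{proof}

\end{document}
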